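\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\bR}{\mathbf{R}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bD}{\boldsymbol{\Delta}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\hR}{\widehat{\mathbf{R}}}
\newcommand{\hC}{\widehat{\mathbf{C}}}
\newcommand{\hM}{\widehat{\mathbf{M}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Op}{\mathcal{O}_p}
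\newcommand{\av}[1]{\langle #1\rangle_{ij}}
\newcommand{\pto}{\xrightarrow{p}}
\newcommand{\dto}{\xrightarrow{d}}

\title{A Short Proof of the Convergence Rate for Matrix-variate Factor Models with Missing Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of Zhang, Liang, Xu, Yu and Tian (2025), the convergence rate of the estimated loadings in a matrix-variate factor model with missing observations. The proof consists of one second-moment bound, one test vector and one identity. It needs no row-dependent rotations, no limit theory for eigenvalues and no eigenvector perturbation theorem. For $T$ matrices of size $a\times b$, it improves the mean squared error bound for the row loadings from $1/a+1/(bT)$ to $1/a^2+1/(bT)$, under fewer assumptions. The column loadings follow by transposition, and an example shows that the transposed assumptions, left implicit in the original, cannot be omitted. The same identity also gives the expansion on which asymptotic normality rests.
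\end{abstract}

\section{Introduction}\label{sec:1}

Many data sets record a whole matrix at each date, such as a table of economic indicators by country, and some entries are usually unavailable. A matrix-variate factor model describes such data by row loadings, column loadings and a small matrix of factors. \citet{ZLXYT}, henceforth ZLXYT, estimate the loadings by principal component analysis (PCA) of two covariance matrices, in which each entry is averaged over the observations available for it. Their main result, Theorem 1, states that for $T$ matrices of size $a\times b$ the mean squared errors of the row and column loadings are $\Op(1/\min(a,bT))$ and $\Op(1/\min(b,aT))$, after explicit rotations.

This paper proves that theorem in three short steps. We write the re-weighted covariance matrix as the \emph{fully observed} signal covariance plus a remainder $\bD$, so that the whole effect of the missing pattern sits in $\bD$. We bound $\bD$ by second moments before any eigenvector appears. A test vector then keeps the leading eigenvalues away from zero. Finally, the eigenvector equation expresses the estimation error exactly as $\bD$ times a matrix of controlled norm.

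For complete data, the theory goes back to \citet{BN02} and \citet{Bai03}, and \citet{CF23} extended it to matrices. \citet{YHKZ} obtained the rate $1/a^2+1/(bT)$ for PCA of fully observed matrices. The shortest earlier arguments that we know are of two kinds. \citet{BN20} expand the eigenvector equation and bound three error terms as matrix products, quoting the limit of the eigenvalues from earlier work. Entrywise re-weighting destroys this product structure. \citet{FWZZ} and \citet{Bar26} combine Weyl's inequality with the Davis--Kahan theorem, which \citet{ZWS} also use for PCA with missing entries. That route controls a subspace, and a further step is needed to reach a prescribed rotation.

For general missing patterns, the re-weighted estimator of a factor model was analysed by \citet{XP23} for vector data, and \citet{CL24} studied a related estimator for tensors. Both use a separate rotation $\bH_j$ for each row $j$, and ZLXYT follow this plan. Their Lemmas 1 and 2 bound four sums that involve the estimated eigenvectors. Their Lemma 3 and a further calculation replace the $\bH_j$ by a common rotation. The required bound on the inverse eigenvalues rests on their Lemma 4, for whose proof they refer to \citet{XP23}.

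Our tools are classical. The identity in Step 3 of the proof is the unexpanded form of equation (7) of \citet{BN20}. Step 2 is the textbook proof of one half of Weyl's inequality. Bounding the noise covariance by its column sums is familiar from \citet{FLM13}. The point of this paper is that these suffice under general missing patterns, and it has three consequences. First, the row-dependent rotations and all the lemmas above become unnecessary, and no outside result replaces them. Second, the rate improves, while the mixing, independence and higher-moment assumptions are dropped. Third, the first-order expansion of each estimated loading can be read off from one row of the same identity.

\subsection{Notation and Organization}

For a matrix $\mathbf X$, we write $\mathbf X_i$ for its $i$th row, taken as a column vector. Its spectral norm, Frobenius norm and largest absolute column sum are $\|\mathbf X\|$, $\|\mathbf X\|_F$ and $\|\mathbf X\|_1$, and its smallest singular value is $\sigma_{\min}(\mathbf X)$. Limits are taken as $a,b,T\to\infty$. The constants $M<\infty$ and $q>0$ depend neither on the dimensions nor on any index.

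Section \ref{sec:2} recalls the model and the estimator, and Section \ref{sec:3} states the assumptions and results. Section \ref{sec:4} gives an example that shows their scope, and Section \ref{sec:5} concludes. The proofs are in Appendix \ref{sec:A}.

\section{Model and Estimation}\label{sec:2}

\subsection{Model}

The data follow
\begin{equation}\label{eq:model}
\bY_t=\bR\bF_t\bC^\top+\bE_t\in\mathbb R^{a\times b},\qquad t=1,\dots,T,
\end{equation}
with loadings $\bR\in\mathbb R^{a\times k}$ and $\bC\in\mathbb R^{b\times r}$, factors $\bF_t\in\mathbb R^{k\times r}$ and noise $\bE_t=(e_{t,im})$. The ranks $k$ and $r$ are fixed and known.

Let $s=(t,m)$ run over the $n=bT$ pairs of a date and a column. Put $y_{is}=Y_{t,im}$, $e_{is}=e_{t,im}$ and $\bg_s=\bF_t\bC_m$. Then $y_{is}=\bR_i^\top\bg_s+e_{is}$, and we set
\[
\bS=\frac1n\sum_s\bg_s\bg_s^\top=\frac1{bT}\sum_{t=1}^T\bF_t\bC^\top\bC\bF_t^\top .
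\]

\subsection{Missing Observations}

Let $\bW_t$ be the zero--one matrix that marks the observed entries of $\bY_t$. It may be random. Rows $i$ and $j$ are observed together on the set
\[
Q_{ij}=Q_{ji}=\{(t,m):W_{t,im}=W_{t,jm}=1\}.
\]
For any array $(u_s)$, we write $\av{u}=|Q_{ij}|^{-1}\sum_{s\in Q_{ij}}u_s$. For instance, $\av{\bg e_j}$ is the average of $\bg_se_{js}$ over $Q_{ij}$.

\subsection{Model Identification}

The loadings in \eqref{eq:model} are determined only up to right multiplication by invertible matrices. The targets of estimation are therefore $\bR\bH_R$ and $\bC\bH_C$, with the rotations $\bH_R$ and $\bH_C$ defined below. These are exactly the rotations used by ZLXYT.

\subsection{Estimation}

Let $\hM_R$ be the symmetric $a\times a$ matrix with entries $a^{-1}\av{y_iy_j}$. It need not be positive semidefinite. Let $\hat\lambda_1\ge\dots\ge\hat\lambda_k$ be its $k$ largest eigenvalues and $\bV=\operatorname{diag}(\hat\lambda_1,\dots,\hat\lambda_k)$. The estimator $\hR$ and its rotation satisfy
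\begin{equation}\label{eq:est}
\hM_R\hR=\hR\bV,\qquad \frac1a\hR^\top\hR=\mathbf I_k,\qquad \bH_R=\frac1a\,\bS\bR^\top\hR\bV^{-1}.
\end{equation}
The proof shows that $\bV$ is invertible with probability tending to one.

The \emph{transposed model} is $\bY_t^\top=\bC\bF_t^\top\bR^\top+\bE_t^\top$, with observation pattern $\bW_t^\top$. The same construction applied to it defines $\hM_C$, $\hC$ and $\bH_C$.

\section{Theoretical results}\label{sec:3}

The following conditions are imposed for all $i,j\le a$.

\begin{assumption}[Observation pattern]\label{as:1}
$|Q_{ij}|\ge qn$.
\end{assumption}

\begin{assumption}[Factors]\label{as:2}
$\bS\pto\Sigma_{FC}$ with $\Sigma_{FC}$ positive definite, and
\[
\E\big[\,|Q_{ij}|\,\|\av{\bg\bg^\top}-\bS\|^2\big]\le M .
\]
\end{assumption}

\begin{assumption}[Loadings]\label{as:3}
$\|\bR_i\|\le M$, and $a^{-1}\bR^\top\bR\pto\Sigma_R$ with $\Sigma_R$ positive definite.
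\end{assumption}

\begin{assumption}[Errors]\label{as:4}
There are numbers $\tau_{ij}$ with $\sum_i\tau_{ij}\le M$ such that $|\E[e_{is}e_{js}]|\le\tau_{ij}$ for all $s$. Moreover,
\[
\E\big[\,|Q_{ij}|\,\av{e_ie_j-\E[e_ie_j]}^2\big]\le M .
\]
\end{assumption}

\begin{assumption}[Factors and errors]\label{as:5}
$\E\big[\,|Q_{ij}|\,\|\av{\bg e_j}\|^2\big]\le M$.
\end{assumption}

All five follow from the hypotheses of Theorem 1 of ZLXYT, after enlarging $M$. Assumptions \ref{as:1} and \ref{as:3} are parts of their Assumptions 2(3) and 4. Assumptions \ref{as:4} and \ref{as:5} are their Assumptions 5(3)--(4) and 6, with fourth moments lowered to second moments. Assumption \ref{as:2} follows from their Assumption 3, which gives $\bS\pto\Sigma_{FC}$ and bounds the expectations of both terms on the right of
\[
|Q_{ij}|\,\|\av{\bg\bg^\top}-\bS\|^2\le 2|Q_{ij}|\,\|\av{\bg\bg^\top}-\Sigma_{FC}\|^2+2n\|\bS-\Sigma_{FC}\|^2 .
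\]

ZLXYT write their conditions on the averages $\av{\cdot}$ for rows only, and obtain the result for columns by symmetry. This presupposes the same conditions for the transposed model, and we say so explicitly. Section \ref{sec:4} shows that the column statement is false otherwise.

\begin{theorem}\label{th:1}
Under Assumptions \ref{as:1}--\ref{as:5},
\[
\frac1a\|\hR-\bR\bH_R\|^2\le\frac1a\|\hR-\bR\bH_R\|_F^2=\frac1a\sum_{j=1}^a\|\hR_j-\bH_R^\top\bR_j\|^2=\Op\Big(\frac1{a^2}+\frac1{bT}\Big).
\]
Under the same assumptions for the transposed model,
\[
\frac1b\|\hC-\bC\bH_C\|^2\le\frac1b\|\hC-\bC\bH_C\|_F^2=\frac1b\sum_{j=1}^b\|\hC_j-\bH_C^\top\bC_j\|^2=\Op\Big(\frac1{b^2}+\frac1{aT}\Big).
\]
\end{theorem}

The two rates are at most $2/\min(a,bT)$ and $2/\min(b,aT)$. Theorem \ref{th:1} thus contains all six assertions of Theorem 1 of ZLXYT, with no restriction on the relative growth of $a$, $b$ and $T$.

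The second result is a by-product of the proof. It needs one more condition, which follows from Assumption 7(1)--(2) of ZLXYT.

\begin{assumption}[Cross-sectional averages]\label{as:6}
For the fixed row $j$, both $a^{-1}\sum_i\bR_i\av{\bg e_i}^\top$ and $a^{-1}\sum_i\bR_i\av{e_ie_j-\E[e_ie_j]}$ are $o_p(n^{-1/2})$.
\end{assumption}

Define $\bxi_j=\bxi_j^{obs}+\bxi_j^{miss}$, where
\[
\bxi_j^{obs}=\frac{\sqrt n}{a}\sum_{i=1}^a\bR_i\bR_i^\top\av{\bg e_j},\qquad
\bxi_j^{miss}=\frac{\sqrt n}{a}\sum_{i=1}^a\bR_i\bR_i^\top\big(\av{\bg\bg^\top}-\bS\big)\bR_j .
\]
Write $\Sigma_R^{1/2}\Sigma_{FC}\Sigma_R^{1/2}=\Upsilon D\Upsilon^\top$, with $\Upsilon$ orthogonal and $D=\operatorname{diag}(d_1,\dots,d_k)$, $d_1\ge\dots\ge d_k$. Put $\bH_0=\Sigma_R^{-1/2}\Upsilon$.

\begin{theorem}\label{th:2}
Under Assumptions \ref{as:1}--\ref{as:6}, if $\sqrt{bT}/a\to0$, then
\begin{align}
\sqrt{bT}\,\big(\hR_j-\bH_R^\top\bR_j\big)&=\bV^{-1}\bH_R^\top\bxi_j+o_p(1),\label{eq:exp1}\\
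\sqrt{bT}\,\big((\bH_R^\top)^{-1}\hR_j-\bR_j\big)&=(\Sigma_R\Sigma_{FC})^{-1}\bxi_j+o_p(1).\label{eq:exp2}
\end{align}
If also $\bxi_j\dto N(\mathbf 0,\Gamma_j)$ and $d_1,\dots,d_k$ are distinct, then, for a suitable choice of the signs of the columns of $\hR$,
\[
\sqrt{bT}\,\big(\hR_j-\bH_R^\top\bR_j\big)\dto N\big(\mathbf 0,\;D^{-1}\bH_0^\top\Gamma_j\bH_0D^{-1}\big).
\]
The corresponding statements for $\hC_j$ hold under the transposed hypotheses.
\end{theorem}

The last display has the form of Theorem 3 of ZLXYT, but the hypotheses differ. They assume separate normal limits for the two parts of $\bxi_j$ and add the covariance matrices. That step needs information on the joint law, so we assume a limit for the sum. We also state the eigenvalue and sign conditions that make $\bH_R$ converge. Neither expansion needs these conditions.

\section{An Example}\label{sec:4}

Let $k=r=1$, and let $a$, $b$ and $T$ be even. Take $\bE_t=\mathbf 0$, $\bF_t=(-1)^t$ and $\bC_m=1$. Let $\bR_i=1$ for odd $i$ and $\bR_i=\rho$ for even $i$. Let entry $(i,m)$ be missing exactly when $i$ and $m$ are both even. Everything is deterministic, $\bg_s^2=1$ for all $s$, and any two rows, or any two columns, are observed together in at least half of their positions. Hence Assumptions 1--6 of ZLXYT hold as printed.

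\emph{The transposed assumptions cannot be omitted.} Take $\rho=2$. The $(i,j)$ entry of $b\,\hM_C$ is $5/2$ if $i$ and $j$ are both odd, and $1$ otherwise. The matrix $\left(\begin{smallmatrix}5/2&1\\1&1\end{smallmatrix}\right)$ has eigenvalues $3$ and $1/2$, with leading eigenvector $(2,1)^\top$. So $\hC=\pm\sqrt{2/5}\,(2,1,2,1,\dots)^\top$, and $b^{-1}\|\hC-\bC h\|^2\ge1/10$ for every scalar $h$.

\emph{The result does not extend to the zero-filled factor estimator.} Take $\rho=1$. Then Assumption 7 of ZLXYT also holds, with zero limiting covariances. Up to sign, $\hR=\bR$, $\hC=\bC$ and $\bH_R=\bH_C=1$. With $\odot$ denoting the entrywise product, their factor estimator is
\[
\widehat{\bF}_t=\frac1{ab}\hR^\top(\bY_t\odot\bW_t)\hC=\frac34\,\bF_t .
\]
Their Theorem 2, which asserts that this estimator is consistent, therefore fails as stated. \citet{XP23} point out the same bias for vector data and remove it by regressing on the observed entries only.

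\section{Conclusion}\label{sec:5}

The convergence rate of the loadings depends on the missing pattern only through the norm of one remainder matrix. Bounding that matrix first reduces the main theorem of ZLXYT to elementary linear algebra. It also sharpens the rate and leads directly to the first-order expansion of the estimator.

\appendix
\section{Proofs of the Theorems}\label{sec:A}

\subsection{Proof of Theorem \ref{th:1}}

Put $\bD=\hM_R-a^{-1}\bR\bS\bR^\top$ and $\varepsilon=a^{-1}+n^{-1/2}$.

\medskip\noindent\emph{Step 1: $\|\bD\|=\Op(\varepsilon)$.}
Substituting $y_{is}=\bR_i^\top\bg_s+e_{is}$ gives $a\bD=\bZ+\bB$, where $B_{ij}=\av{\E[e_ie_j]}$ and
\begin{equation}\label{eq:Z}
Z_{ij}=\bR_i^\top\big(\av{\bg\bg^\top}-\bS\big)\bR_j+\bR_i^\top\av{\bg e_j}+\av{\bg e_i}^\top\bR_j+\av{e_ie_j-\E[e_ie_j]} .
\end{equation}
Since $|Q_{ij}|\ge qn$ and the rows of $\bR$ are bounded, Assumptions \ref{as:2}, \ref{as:4} and \ref{as:5} show that each of the four terms has second moment $O(1/n)$, uniformly in $i$ and $j$. Hence $\E\|\bZ\|_F^2=O(a^2/n)$. The matrix $\bB$ is symmetric and $|B_{ij}|\le\tau_{ij}$, so $\|\bB\|\le\|\bB\|_1\le M$. By Markov's inequality,
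\[
\|\bD\|\le(\|\bZ\|_F+M)/a=\Op(\varepsilon).
\]

\noindent\emph{Step 2: $\hat\lambda_k$ stays away from zero.}
With probability tending to one, the column space of $\bR$ has dimension $k$. It then contains a unit vector $\bx$ orthogonal to the first $k-1$ columns of $\hR$. Orthogonality gives $\bx^\top\hM_R\bx\le\hat\lambda_k$, and membership in the column space gives $\|\bR^\top\bx\|^2\ge\sigma_{\min}(\bR^\top\bR)$. Therefore
\[
\hat\lambda_k\ \ge\ \bx^\top\hM_R\bx\ \ge\ \sigma_{\min}(\bS)\,\sigma_{\min}(a^{-1}\bR^\top\bR)-\|\bD\|\ \pto\ \sigma_{\min}(\Sigma_{FC})\,\sigma_{\min}(\Sigma_R)>0 .
\]

\noindent\emph{Step 3: the error identity.}
Multiply the definition of $\bD$ on the right by $\hR\bV^{-1}$. By \eqref{eq:est},
\begin{equation}\label{eq:id}
\hR-\bR\bH_R=\bD\hR\bV^{-1}.
\end{equation}
Since $\|\hR\|_F^2=ak$, it follows that
\[
\frac1a\|\hR-\bR\bH_R\|_F^2\le\frac{k\,\|\bD\|^2}{\hat\lambda_k^{2}}=\Op(\varepsilon^2).
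\]
This is the claim for $\hR$. Applied to the transposed model, it is the claim for $\hC$. \qed

\begin{remark}
The bound $\|\bR_i\|\le M$ was used only to take the loadings out of the second moments in \eqref{eq:Z}. The same step works for unbounded loadings with $\E\|\bR_i\|^4\le M$ that are independent of $(\bC,(\bF_t,\bE_t,\bW_t)_t)$, because the expectations then factor.

The moment bound in Assumption \ref{as:2}, inherited from ZLXYT, is restrictive when rows are missing over whole blocks of dates. If one has only $\E\|\av{\bg\bg^\top}-\bS\|^2\le M/T$, the same proof gives the rate $1/a^2+1/T$. A term of order $1/T$ also appears in Corollary 1 of \citet{CL24}.
\end{remark}

\subsection{Proof of Theorem \ref{th:2}}

Write $\bH=\bH_R$. By Step 2 and \eqref{eq:est}, both $\bV^{-1}$ and $\bH$ are $\Op(1)$. The condition $\sqrt n/a\to0$ gives $\varepsilon=O(n^{-1/2})$. Row $j$ of \eqref{eq:id} reads
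\[
\hR_j-\bH^\top\bR_j=\bV^{-1}\bH^\top\bR^\top\bD_j+\bV^{-1}(\hR-\bR\bH)^\top\bD_j .
\]
The entrywise bounds of Step 1 give $\|\bD_j\|=\Op((an)^{-1/2}+a^{-1})$, and Theorem \ref{th:1} gives $\|\hR-\bR\bH\|=\Op(\sqrt{a/n})$. So the last term is $o_p(n^{-1/2})$.

Next, $\bR^\top\bD_j=a^{-1}\sum_i\bR_i(Z_{ij}+B_{ij})$. The first two terms of \eqref{eq:Z} contribute exactly $\bxi_j/\sqrt n$. The last two contribute $o_p(n^{-1/2})$ by Assumption \ref{as:6}. The contribution of $\bB$ has norm at most $M^2/a=o(n^{-1/2})$. This proves \eqref{eq:exp1}.

By Theorem \ref{th:1}, $a^{-1/2}\|\hR-\bR\bH\|\pto0$. Inserting this into the last two equations of \eqref{eq:est} gives
\[
\bH^\top\Sigma_R\bH=\mathbf I_k+o_p(1),\qquad \bH\bV=\Sigma_{FC}\Sigma_R\bH+o_p(1).
\]
The first relation shows that $\bH$ is invertible with probability tending to one, with $\bH^{-1}=\Op(1)$. The second then gives $\bH\bV\bH^{-1}\pto\Sigma_{FC}\Sigma_R$. Transposing and inverting, we obtain
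\[
(\bH^\top)^{-1}\bV^{-1}\bH^\top\pto(\Sigma_R\Sigma_{FC})^{-1}.
\]
The moment bounds of Step 1 give $\bxi_j=\Op(1)$. Multiplying \eqref{eq:exp1} by $(\bH^\top)^{-1}$ therefore proves \eqref{eq:exp2}.

Finally, $\Sigma_{FC}\Sigma_R=\bH_0D\bH_0^{-1}$, so $\bV\pto D$ by continuity of eigenvalues. For $\bU=\bH_0^{-1}\bH$, the two relations above become $\bU^\top\bU\pto\mathbf I_k$ and $\bU D-D\bU\pto\mathbf 0$. If the $d_l$ are distinct, the off-diagonal entries of $\bU$ tend to zero in probability, and the squared diagonal entries tend to one. Changing the sign of a column of $\hR$ changes the sign of the same column of $\bU$. Choose the signs so that the diagonal of $\bU$ is nonnegative. Then $\bH\pto\bH_0$, and the normal limit follows from \eqref{eq:exp1} and Slutsky's theorem. The statements for $\hC_j$ follow by transposition. \qed

\end{document}
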